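# A Short Proof of the One-step Spectral Bound for Euclidean Distance Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the error bound of Li and Sun for one-step spectral estimation from a Bernoulli-sampled Euclidean Distance Matrix (EDM) with sub-Gaussian noise. The original proof relies on the Bandeira–van Handel inequality and on a truncation of the noise. We replace both by one direct count of closed walks. The count rests on a parity observation: if a closed walk uses every edge an even number of times, then its last departure from any vertex other than the start is forced. The theorem follows in full, with explicit constants, and extends to sub-exponential noise. For sub-Gaussian noise, an optional variant of the count lowers the sample rate from order $\log^2 n/n$ to order $\log n/n$.**

## I. Introduction

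Euclidean Distance Matrix Completion asks for the positions of $n$ points when only some of their pair-wise distances are measured. It arises in sensor network localization and molecular conformation, see [1]. Li and Sun [2] showed that one truncated Singular Value Decomposition (SVD) of the centered samples already approximates the Gram matrix of the points, with no logarithmic factor in the error. Avoiding that factor is the whole difficulty, and they handle it by quoting a sharp inequality for random matrices [3]. We prove their theorem without quoting any random matrix result.

### A. Mathematical Setup

Let $\mathbf{Y}^\star=[\mathbf{p}_1^\star,\dots,\mathbf{p}_n^\star]^T\in\mathbb{R}^{n\times d}$ be a fixed point set which is self-centered, i.e., $\mathbf{Y}^{\star T}\mathbf{1}=\mathbf{0}$. Its Gram matrix $\mathbf{G}^\star:=\mathbf{Y}^\star\mathbf{Y}^{\star T}$ has rank $d\ge1$, and its EDM has entries

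$$\mathbf{D}^\star_{ij}=\|\mathbf{p}_i^\star-\mathbf{p}_j^\star\|_2^2=\mathbf{G}^\star_{ii}+\mathbf{G}^\star_{jj}-2\mathbf{G}^\star_{ij}.$$

The orthogonal projection $\mathbf{J}:=\mathbf{I}-\frac1n\mathbf{1}\mathbf{1}^T$ satisfies $\mathbf{J}\mathbf{1}=\mathbf{0}$ and $\mathbf{J}\mathbf{Y}^\star=\mathbf{Y}^\star$, thus

$$\mathbf{G}^\star=-\tfrac12\mathbf{J}\mathbf{D}^\star\mathbf{J}. \tag{1}$$

Each pair $i<j$ belongs to the sample set $\Omega$ independently with probability $p\in(0,1]$. The operator $\mathcal{P}_\Omega$ keeps the entries $(i,j)$ and $(j,i)$ of every sampled pair, and sets all other entries, including the diagonal, to zero.

We observe $\mathcal{P}_\Omega\hat{\mathbf{D}}$, where $\hat{\mathbf{D}}=\mathbf{D}^\star+\mathbf{E}$. The noise $\mathbf{E}$ is symmetric and, as is implicit in [2], independent of $\Omega$. Its entries above the diagonal are independent and zero-mean, with sub-Gaussian norm at most $\sigma_n$. By definition [4, Sec. 2.5], this means

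$$\mathbb{E}\exp(\mathbf{E}_{ij}^2/\sigma_n^2)\le 2, \tag{2}$$

with $\sigma_n=0$ standing for the noiseless case.

*Notations:* $\|\mathbf{A}\|$ is the spectral norm, $\|\mathbf{A}\|_\infty$ is the largest absolute entry, and $[n]:=\{1,\dots,n\}$. A matrix is hollow if its diagonal is zero. Logarithms are natural, and $\lesssim$, $\gtrsim$ hide universal constants.

*Organization:* Section I-B states the theorem and Section I-C discusses earlier work. Section II contains the entire proof. Section III gives an optional refinement, and Section IV concludes. The estimator is unchanged, so we refer to [2] for numerical simulations.

### B. Main Result

The one-step estimator of [2] is

$$\hat{\mathbf{G}}_\natural=\mathcal{T}_d\Big[-\frac1{2p}\mathbf{J}(\mathcal{P}_\Omega\hat{\mathbf{D}})\mathbf{J}\Big], \tag{3}$$

where $\mathcal{T}_d$ truncates the SVD to its $d$ leading terms.

**Definition I.1** (Coherence)**.** *If $\mathbf{G}^\star=\mathbf{U}^\star\mathbf{\Sigma}^\star\mathbf{U}^{\star T}$ is the thin SVD, put*

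$$\mu^2:=\frac nd\max_{i\in[n]}\|\mathbf{e}_i^T\mathbf{U}^\star\|_2^2\ \ge 1.$$

**Theorem I.1** (Main)**.** *In the setup of Section I-A, let $0<\epsilon\le1$ and $\beta\ge1$, and suppose that*

$$p\ge\max\{\beta^2\log^2 n,\ \mu^4d^2/\epsilon^2\}/n. \tag{4}$$

*Then, with probability at least $1-n^{1-2\beta}$,*

$$\|\hat{\mathbf{G}}_\natural-\mathbf{G}^\star\|\le 220\,\epsilon\|\mathbf{G}^\star\|+55\,\sigma_n\sqrt{\frac np}. \tag{5}$$

This is [2, Thm. I.1] with explicit constants, which we have not optimized. The probability printed there as $1-n^c$ is to be read with a negative exponent.

### C. Related Works

The estimator (3) drops one of the two SVDs in the method of Drineas et al. [5], which was further analyzed in [6]. The proof in [2] separates the sampling error from the noise, truncates the noise, and applies the inequality of Bandeira and van Handel [3, Coro. 3.12] to each part. That inequality is proved by comparing trace moments with those of a smaller Gaussian matrix, bounding the latter by Gaussian process theory, and then applying concentration of measure.

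The comparison of traces can be avoided. For Gaussian entries, van Handel [7] uses the Slepian–Fernique inequality instead. Recently, Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [8] gave a short proof of a strong bound for Gaussian series, using Hermite polynomials and creation and annihilation operators. To reach Theorem I.1 from either result, one still has to pass from sub-Gaussian to Gaussian entries, condition on $\Omega$, and control the largest degree of the sample graph.

Counting walks by sorting their steps into types goes back to Füredi and Komlós [9]. Its refinement by Vu [10] reaches the required order when $np\gtrsim\log^4n$, for bounded entries. Tracking the parity of edges is also classical, see Sinai and Soshnikov [11].

The closest argument is that of Meller [12, Sec. 4], who credits the idea to Fang [13]. Meller lets a random matrix act on vector-valued polynomials, and splits this operator into a part that adds a new vertex, its adjoint, and a remainder. The first part has at most one nonzero entry per row. Our three types of steps, and the forced last departure, adapt this splitting to walks. In [12], which proves a far more general result, the remainder is handled by a comparison of fourth and second moments of polynomials, together with a net argument.

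Our contribution is to observe that, at the rate (4), a trivial count of the remaining steps is enough, and that this count also absorbs the moments of unbounded noise. No operator model, net, truncation, degree bound or concentration inequality is then needed.

## II. Proof

We use the inequalities of Jensen, Minkowski and Markov, and the Eckart–Young–Mirsky theorem: $\|\mathcal{T}_d[\mathbf{M}]-\mathbf{M}\|\le\|\mathbf{B}-\mathbf{M}\|$ whenever $\mathrm{rank}(\mathbf{B})\le d$. The only other ingredient is the following lemma.

**Lemma II.1.** *Let $\mathbf{X}\in\mathbb{R}^{n\times n}$ be symmetric and hollow, with independent, symmetrically distributed entries above the diagonal. Suppose that $0<p\le1$ and $\mathbb{E}\mathbf{X}_{ij}^m\le p\,(m-1)!$ for all even $m\ge2$. Then for every integer $k\ge1$,*

$$\mathbb{E}\,\mathrm{tr}(\mathbf{X}^{2k})\le n\,(2\sqrt{np}+4k)^{2k}.$$

*Proof:* Expand the trace over closed walks $i_0,i_1,\dots,i_{2k}=i_0$ in the complete graph on $[n]$. Step $t$ uses the undirected edge $\{i_{t-1},i_t\}$. Let $m_{\boldsymbol\alpha}$ be the number of uses of the edge $\boldsymbol\alpha$. Odd moments vanish, so by independence

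$$\mathbb{E}\,\mathrm{tr}(\mathbf{X}^{2k})=\sum_{\text{even walks}}\ \prod_{\boldsymbol\alpha:\,m_{\boldsymbol\alpha}>0}\mathbb{E}\mathbf{X}_{\boldsymbol\alpha}^{m_{\boldsymbol\alpha}}, \tag{6}$$

where a closed walk is *even* if all $m_{\boldsymbol\alpha}$ are even.

*Types of steps:* For each vertex other than $i_0$ visited by an even walk, call the first step into it an *entrance* and the last step out of it an *exit*. Call all other steps *ordinary*. An entrance is the first use of its edge and an exit is the last. No edge is used exactly once, so no step is both. The walk therefore has a *pattern*: a word of length $2k$ in the three types, with equally many entrances and exits.

*Weights:* Give weight $p$ to an entrance, weight $1$ to an exit, and weight $h$ to an ordinary step that is the $h$-th use of its edge. Consider an edge used $m$ times. Its first use weighs at least $p$, its uses $2,\dots,m-1$ are ordinary, and its last use weighs at least $1$. These weights multiply to at least $p\,(m-1)!$. Hence each term of (6) is at most the weight of its walk, i.e., the product of the weights of the steps.

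*Counting:* Fix a pattern with $r$ entrances and $r$ exits, and build the even walks with this pattern step by step. There are $n$ choices of $i_0$. Given $i_0,\dots,i_{t-1}$, we sum the weight of step $t$ over the possible values of $i_t$.

- For an entrance, the sum is at most $np$.
- For an exit, the sum is at most $1$. Indeed, the walk never returns to $i_{t-1}$, so after this step every edge at $i_{t-1}$ has been used an even number of times. Just before the step, exactly one edge at $i_{t-1}$ must therefore have an odd count, and the step must follow that edge.
- For an ordinary step, the sum is at most $4k$. Indeed, $i_t$ is one of at most $t$ vertices already visited, and each choice weighs one plus the number of earlier uses of its edge. There are only $t-1$ earlier steps, so the sum is at most $t+(t-1)$.

The walks with this pattern thus have total weight at most $n(np)^r(4k)^{2k-2r}$. This equals $n$ times a factor $\sqrt{np}$ for each entrance, $\sqrt{np}$ for each exit, and $4k$ for each ordinary step. Summing such products over all words of length $2k$ gives $n(\sqrt{np}+\sqrt{np}+4k)^{2k}$. ∎

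*Proof of Theorem I.1:* Put $\mathbf{Z}:=\mathcal{P}_\Omega\hat{\mathbf{D}}$ and $\mathbf{M}:=-\frac1{2p}\mathbf{J}\mathbf{Z}\mathbf{J}$, so that $\mathbb{E}\mathbf{Z}=p\mathbf{D}^\star$ and $\hat{\mathbf{G}}_\natural=\mathcal{T}_d[\mathbf{M}]$. Then

$$\|\hat{\mathbf{G}}_\natural-\mathbf{G}^\star\|\overset{(i)}{\le}2\|\mathbf{M}-\mathbf{G}^\star\|\overset{(ii)}{\le}\frac1p\|\mathbf{Z}-\mathbb{E}\mathbf{Z}\|, \tag{7}$$

where (i) uses the triangle inequality and Eckart–Young–Mirsky with $\mathbf{B}=\mathbf{G}^\star$, and (ii) uses (1) and $\|\mathbf{J}\|\le1$.

*Bound on the entries:* Let $K:=\|\mathbf{D}^\star\|_\infty+\sigma_n>0$, and let $m\ge2$ be even. Since $\exp(x^2)\ge1+x^m/(m/2)!$, (2) gives $\mathbb{E}\mathbf{E}_{ij}^m\le\sigma_n^m(m/2)!$. By Minkowski's inequality, for $i<j$,

$$\mathbb{E}\mathbf{Z}_{ij}^m=p\,\mathbb{E}(\mathbf{D}^\star_{ij}+\mathbf{E}_{ij})^m\le pK^m(m/2)!.$$

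Let $\mathbf{Z}'$ be an independent copy of $\mathbf{Z}$, and put $\mathbf{X}:=(\mathbf{Z}-\mathbf{Z}')/(2K)$. This matrix is symmetric and hollow, and its entries above the diagonal are independent and symmetrically distributed. By Minkowski's inequality again,

$$\mathbb{E}\mathbf{X}_{ij}^m\le p\,(m/2)!\le p\,(m-1)!. \tag{8}$$

*Bound on the norm:* By (4) we have $np\ge1$, so $k:=\lceil\sqrt{np}\,\rceil\le2\sqrt{np}$. Therefore

$$\mathbb{E}\|\mathbf{Z}-\mathbb{E}\mathbf{Z}\|^{2k}\overset{(i)}{\le}\mathbb{E}\|\mathbf{Z}-\mathbf{Z}'\|^{2k}\le(2K)^{2k}\,\mathbb{E}\,\mathrm{tr}(\mathbf{X}^{2k})\overset{(ii)}{\le}n\,(20K\sqrt{np})^{2k}, \tag{9}$$

where (i) is Jensen's inequality in $\mathbf{Z}'$ and (ii) is Lemma II.1. Since $20e<55$ and $k\ge\beta\log n$, Markov's inequality gives

$$\mathbb{P}\{\|\mathbf{Z}-\mathbb{E}\mathbf{Z}\|>55K\sqrt{np}\}\le ne^{-2k}\le n^{1-2\beta}.$$

Outside this event, (7) yields

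$$\|\hat{\mathbf{G}}_\natural-\mathbf{G}^\star\|\le55\,(\|\mathbf{D}^\star\|_\infty+\sigma_n)\sqrt{n/p}.$$

Finally, $\mathbf{D}^\star_{ij}\le2\mathbf{G}^\star_{ii}+2\mathbf{G}^\star_{jj}\le4\mu^2d\|\mathbf{G}^\star\|/n$ by Definition I.1. Together with (4), this gives $\|\mathbf{D}^\star\|_\infty\sqrt{n/p}\le4\epsilon\|\mathbf{G}^\star\|$, and (5) follows. ∎

**Remark II.1.** Suppose that the noise is only sub-exponential, with $\mathbb{E}\exp(|\mathbf{E}_{ij}|/\tau)\le2$. Then $\mathbb{E}\mathbf{E}_{ij}^m\le\tau^m m!\le(2\tau)^m(m-1)!$ for even $m\ge 2$. The same proof, with $(m-1)!$ in place of $(m/2)!$, gives Theorem I.1 with $\sigma_n=2\tau$.

## III. A Refinement

This section is not needed for Theorem I.1. A footnote in [2] notes that $\log^2n$ can be lowered to $\log n$ when there is no noise. A variant of the count recovers this, even with sub-Gaussian noise. Up to constants, the same conclusion can be drawn from [3] by conditioning on $\Omega$. The idea of charging ambiguous departures to earlier arrivals at the same vertex comes from [11].

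**Proposition III.1.** *Theorem I.1 remains true with $\beta\log n$ in place of $\beta^2\log^2n$ in (4).*

*Proof:* Let $\mathbf{X}$ be as in (8). We claim that for every integer $k\ge1$,

$$\mathbb{E}\,\mathrm{tr}(\mathbf{X}^{2k})\le n\,4^k(np+3k)^k. \tag{10}$$

For $k:=\lceil np\rceil\le2np$ we have $4(np+3k)\le100np$. So (10) gives (9) for this $k$, which is at least $\beta\log n$, and the rest of the proof is unchanged.

To prove (10), note that $m$ objects can be split into pairs in $1\cdot3\cdots(m-1)\ge(m/2)!$ ways. An even walk with $r$ entrances has at least $r$ distinct edges, and in particular $r\le k$. By (6) and (8), the left side of (10) is at most $\sum p^r$. Here the sum runs over even walks together with a pairing of their steps in which paired steps use the same edge.

Say that the earlier step of a pair *opens* it and the later step *closes* it. Let $g_t(v)$ be the number of pairs that are open after step $t$ and whose edge contains $v$, plus one if $v=i_0$. Step $t$ changes this count only at $i_{t-1}$ and $i_t$, by $+1$ if it opens and by $-1$ if it closes. By induction, $g_t(v)$ is odd exactly when $v=i_t$. Define

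$$\Phi_t:=\prod_{v\in[n]}\ \prod_{\substack{1\le j\le g_t(v)\\ j\text{ odd}}}j,\qquad\text{so that}\quad\Phi_0=\Phi_{2k}=1.$$

By this parity property, $\Phi_t/\Phi_{t-1}$ equals $g_{t-1}(i_t)+1$ at an opening step and $1/g_{t-1}(i_{t-1})$ at a closing step. Give step $t$ the weight $\Phi_t/\Phi_{t-1}$, multiplied by $p$ if it is an entrance. The weights of all the steps then multiply to $p^r$.

Fix $i_0$ and the positions of the $k$ opening steps, in at most $n4^k$ ways, and sum the weights step by step as before.

- A closing step picks one of at most $g_{t-1}(i_{t-1})$ open pairs at the current vertex, and this determines $i_t$. The sum is at most $1$.
- An opening step picks $i_t$. Unvisited vertices contribute at most $np$. There are at most $k$ visited candidates, and $\sum_vg_{t-1}(v)\le2(k-1)+1$, so they contribute at most $3k$.

Multiplying these bounds proves (10). ∎

## IV. Conclusion

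The error bound of Li and Sun follows in full from one weighted count of even closed walks, which treats the sampling error and the noise together. The same count covers sub-exponential noise. For sub-Gaussian noise, a variant removes one logarithm from the sample rate.

## References

[1] I. Dokmanić, R. Parhizkar, J. Ranieri, and M. Vetterli, "Euclidean distance matrices: Essential theory, algorithms, and applications," *IEEE Signal Process. Mag.*, vol. 32, no. 6, pp. 12–30, 2015.

[2] Y. Li and X. Sun, "One-step spectral estimation for Euclidean distance matrix approximation," in *Proc. APSIPA Annu. Summit Conf.*, Macao, 2024.

[3] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, no. 4, pp. 2479–2506, 2016.

[4] R. Vershynin, *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, 2018.

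[5] P. Drineas, A. Javed, M. Magdon-Ismail, G. Pandurangan, R. Virrankoski, and A. Savvides, "Distance matrix reconstruction from incomplete distance information for sensor network localization," in *Proc. IEEE SECON*, vol. 2, 2006, pp. 536–544.

[6] H. Zhang, Y. Liu, and H. Lei, "Localization from incomplete Euclidean distance matrix: Performance analysis for the SVD–MDS approach," *IEEE Trans. Signal Process.*, vol. 67, no. 8, pp. 2196–2209, 2019.

[7] R. van Handel, "On the spectral norm of Gaussian random matrices," arXiv:1502.05003, 2015.

[8] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982, 2026.

[9] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, vol. 1, no. 3, pp. 233–241, 1981.

[10] V. H. Vu, "Spectral norm of random matrices," *Combinatorica*, vol. 27, no. 6, pp. 721–736, 2007.

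[11] Ya. Sinai and A. Soshnikov, "Central limit theorem for traces of large random symmetric matrices with independent matrix elements," *Bol. Soc. Brasil. Mat.*, vol. 29, no. 1, pp. 1–24, 1998.

[12] R. Meller, "Two-sided estimates for the spectral norm of matrices with independent entries," arXiv:2612.28522, 2026.

[13] Y. Fang, "Dimension-free spectral norm bound for weighted Rademacher matrices," preprint, Hexagon 2611.01405v1, 2026, as cited in [12].
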